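# Two-edge connected subgraphs with bounded rings and arbitrary costs: Bicriteria approximation and nearly tight conditional hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph on $n$ nodes with nonnegative edge costs and an integer $K$, one seeks a cheapest 2-edge connected spanning subgraph in which every edge lies on a cycle (a ring) with at most $K$ edges. We give a polynomial-time algorithm whose rings have length $O(K\log n)$ and whose cost is $O(\log^2 n\log\log n)$ times the optimum for the bound $K$. Assuming that NP has no randomized quasi-polynomial time algorithms, we show that both exponents of $\log n$ are optimal. When $K$ is part of the input, a cost factor $\log^{2-\varepsilon}n$ is impossible even if the rings may be $n^{1-\varepsilon}$ times too long. For every sufficiently large constant $K$, a polylogarithmic cost factor requires rings that are $\Omega(\log n/\log\log n)$ times too long. For constant $K$ a lengthening of this order also suffices, even under arbitrary edge connectivity requirements.

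## 1. Introduction

A 2-edge connected network survives the failure of a link, but the traffic of that link may have to take a very long detour. Requiring every link to lie on a short cycle prevents this. The requirement also changes the nature of the design problem. Adding an edge may destroy feasibility, and one expensive edge may close the rings of many others.

Let $G=(V,E)$ be a graph on $n$ nodes with rational costs $c_e\ge0$, and let $3\le K\le n$. Call $F\subseteq E$ *$K$-bounded* if each of its edges lies on a cycle of length at most $K$ contained in $F$. The *2-edge connected subgraph with bounded rings problem* (2ECSBR) asks for a cheapest $K$-bounded set $F$ such that $(V,F)$ is connected, and hence 2-edge connected. In the *survivable network version*, connectedness is replaced by the requirement of $r(u,v)$ edge-disjoint paths between each pair $u,v$.

Fortz, Labbé and Maffioli [8] introduced the 2-node connected version. Fortz and Labbé [7] proved it NP-hard for every fixed $K$. Fortz, Mahjoub, McCormick and Pesneau [9] gave a formulation, facets and a Branch-and-Cut algorithm for 2ECSBR, and proposed the survivable network version for further study. To our knowledge, no approximation guarantee or inapproximability ratio has been published for these problems with arbitrary costs.

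In this paper we ask how much must be conceded, in cost and in ring length, to design such a network in polynomial time. An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that, on every feasible instance, returns a $\beta K$-bounded set with the required connectivity and with cost at most $\alpha$ times the optimum for $K$. Our main lower bounds use the following assumption.

**(A)** Some problem in NP has no bounded-error randomized algorithm running in time $2^{(\log s)^{O(1)}}$ on inputs of size $s$.

We prove the following results.

- 2ECSBR has an $(O(\log^2n\log\log n),O(\log n))$-approximation. For constant $K$ the cost factor is $O((\log\log n)^2)$ (Theorem 2).
- Under (A), with $K$ part of the input, it has no $(\log^{2-\varepsilon}n,\,n^{1-\varepsilon})$-approximation (Theorem 4).
- Under (A), for every sufficiently large constant $K$, a polylogarithmic $\alpha$ is impossible with $\beta=o(\log n/\log\log n)$ (Theorem 5).
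- For every integer $t\ge1$, the survivable network version has an $(O(tK^2n^{1/t}),2t)$-approximation, whatever the requirements are (Theorem 3). For constant $K$ this matches the previous bound.

Thus, under (A), an $(O(\log^an),O(\log^bn))$-approximation for 2ECSBR exists if $a>2$ and $b\ge1$, and does not exist if $a<2$ or $b<1$. We also show, under (A), that $K=3$ is the only fixed bound for which a polylogarithmic cost factor is possible without lengthening the rings.

The closest earlier tool is the theorem of Parter and Yogev [17] that a $K$-bounded graph can be covered by cycles of length $K\operatorname{polylog}n$, with each edge used $\operatorname{polylog}n$ times. Combined with Jain's algorithm [13], it readily gives a cost factor $K\operatorname{polylog}n$. To avoid the factor $K$ we construct a polynomial list of cycles, independent of the unknown optimum, from which every $K$-bounded set can be covered cheaply. The idea of forming blocks along a tree traversal and extracting short cycles from the contracted graph comes from [17]. Bicriteria algorithms are also known for hop-constrained design, where the paths between prescribed terminals must be short [3, 10]. In our problem the pairs that need short paths depend on the solution.

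The proof of Theorem 4 uses a critical branching process, as do the lower bounds for the group Steiner tree problem of Halperin et al. [11] and Halperin and Krauthgamer [12]. It also uses the complementary sets of Lund and Yannakakis [16]. A cycle, unlike a rooted tree, need not pay for a path to the root, so we place demands at every depth of the construction.

Dinitz, Kortsarz and Raz [4] used random sparsification to obtain large girth in reductions for spanners, and we do so in Theorem 5. The additional difficulty here is that a sum of several rings may bypass an expensive edge altogether.

Section 2 constructs the list of cycles. Section 3 derives the algorithms, Section 4 proves the lower bounds, and Section 5 states what remains open.

We close this section with some notation. Graphs are simple unless called multigraphs. Lengths count edges. Logarithms are binary, and logarithmic factors in asymptotic bounds are taken to be at least 1. For a walk $W$, the cost $c(W)$ counts edges with multiplicity, and $[W]$ is the set of edges traversed an odd number of times. If $W$ is closed, then $[W]$ is an edge-disjoint union of cycles.

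We use two forms of the Moore bound (see [1]). In both, loops and pairs of parallel edges count as cycles.

**(M1)** A multigraph with $y\ge1$ nodes and at least $7y/6$ edges has a cycle of length $O(\log y)$.

**(M2)** A multigraph with $y$ nodes and no cycle of length at most $2t$ has at most $y+y^{1+1/t}$ edges.

## 2. Covering a solution by short cycles

Let $L=\lceil CK\log n\rceil$, where $C$ is a sufficiently large absolute constant.

**Theorem 1.** *From $G$, $c$ and $K$ one can compute in polynomial time a list $\mathcal C$ of cycles of length at most $3L$ with the following property. Every $K$-bounded set $F$ is contained in a union of cycles of $\mathcal C$ whose costs sum to $O(\log K\log\log n)\,c(F)$.*

Fix a $K$-bounded set $F$. We first cover $F$ by closed walks inside $F$, and then replace these walks by cycles of the list. The first step serves only the analysis.

### 2.1. Twins and blocks

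Let $X\subseteq F$; it will be the set of edges not yet covered. A *dart* is a pair $(e,v)$ with $e\in X$ and $v$ an endnode of $e$. The distance between two darts is the distance between their nodes in $(V,F\setminus X)$. Let $N(h)$ be the set of darts at distance at most $K$ from $h$, including $h$.

Two distinct darts $h,h'$ are *twins* if $N(h)=N(h')=\{h,h'\}$. Their *link* is a fixed shortest path between their nodes in $(V,F\setminus X)$, possibly of length zero. A dart without a twin is *free*.

**Lemma 1.**

1. *Let $h=(e,v)$ be a dart. Follow a cycle of $F$ of length at most $K$ through $e$, starting at $v$ and moving away from $e$. The first dart at which it enters $X$ again belongs to $N(h)\setminus\{h\}$.*
2. *The links of distinct pairs of twins are node-disjoint.*
3. *Within distance $2K$ of a free dart there are at least three free darts, counting the dart itself.*
4. *If $X'\subseteq X$ contains the edges of two twins, then they are twins for $X'$, and their link is still a shortest path.*

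*Proof.* For 1, the cycle enters $X$ again within $K-1$ steps, at the latest at the other dart of $e$. In particular, $|N(h)|\ge2$.

For 2, a common node would be within distance $K/2$ of one dart of each pair.

For 3, let $h$ be free. By symmetry of the distance, all darts of $N(h)$ are free. Either $|N(h)|\ge3$, or $N(h)=\{h,h'\}$. In the second case $h'$ is free and $|N(h')|\ge3$.

For 4, consider a path of length at most $K$ in $F\setminus X'$ that starts at one of the twins. If it used an edge of $X$, the first such edge would supply a third dart within distance $K$. So all these paths avoid $X$, and the claim follows. $\square$

**Lemma 2.** *The free darts can be partitioned into blocks of size 3, 4 or 5, and every pair of darts in a common block can be joined by a path of length at most $8K$ in $F\setminus X$, called its connector, so that the following holds. For any family of disjoint such pairs, every edge lies on at most four of their connectors.*

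*Proof.* Choose a maximal set of free darts at mutual distance greater than $4K$. Grow a breadth-first forest in $(V,F\setminus X)$ from their nodes simultaneously. Every free dart is at depth at most $4K$. A dart within distance $2K$ of a root belongs to the tree of that root. By Lemma 1, each tree therefore carries at least three free darts.

List the free darts of each tree in depth-first order, and cut the list into consecutive blocks of size 3, 4 or 5. Use tree paths as connectors. The darts below a tree edge form an interval of the list. Hence at most two blocks have darts on both sides of that edge, and each block contains at most two disjoint pairs. $\square$

### 2.2. A decomposition procedure

We maintain the set $X$ and a set of pairs of twins, called *joined* pairs. Stringing the edges of $X$ together along the links of the joined pairs produces walks, called *strands*. Every strand will have two *ends*, namely its two darts that are not in a joined pair. Initially $X=F$ and no pair is joined, so the strands are single edges.

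By Lemma 1(2), the strands and the links of the unjoined twins together use each edge at most once. Moreover, every strand has length at most $K$. Indeed, take a cycle of length at most $K$ through one of its $X$-edges. By Lemma 1(1), this cycle passes through all the $X$-edges of the strand in order, and each link is no longer than the corresponding part of the cycle.

Number the edges of $F$ as $f_1,f_2,\dots$ by nonincreasing cost. The procedure works in rounds. Suppose that a round starts with $q\ge1$ strands. A strand is *frozen* if it contains an edge $f_i$ with $i\le q/16$. Frozen strands will not be touched and $q$ will decrease, so by induction all these edges are still in $X$. They therefore lie on no link or connector, and at most $q/16$ strands are frozen.

Let $\tau$ be the number of unjoined pairs of twins. These pairs consist of ends, and the other $2q-2\tau$ ends are the free darts.

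*Case 1: $\tau\ge q/4$.* At least $q/8$ of these pairs involve no frozen strand. Each pair shares a strand with at most two others. So we can select at least $q/24$ of them, no two involving the same strand. If a selected pair consists of ends of different strands, we join it, merging the two strands. Otherwise the strand and the link form a closed walk, which we output.

*Case 2: $\tau<q/4$.* Form a multigraph whose nodes are the $\tau$ pairs and the blocks of Lemma 2. Each unfrozen strand gives an edge between the nodes containing its ends. There are at least $15q/16$ edges, and the number of nodes is at most
$$\tau+\frac{2q-2\tau}{3}<\frac{3q}{4}.$$
As long as at least $7q/8$ edges remain, (M1) gives a cycle of length $O(\log n)$, and we delete its edges. More than $q/16$ edges are deleted in this way. For each deleted cycle we output the closed walk obtained by inserting the appropriate link or connector between consecutive strands.

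At the end of the round, the strands of the output walks are discarded and their edges leave $X$. By Lemma 1(4), the remaining joined pairs are still twins. The *pieces* of the round are the strands, links and connectors that it concatenates.

**Lemma 3.** *The procedure ends with $X=\emptyset$. Every output walk has $O(\log n)$ pieces and length at most $L$, and it traverses exactly once each edge that leaves $X$ with it. The pieces of all rounds have total cost $O(\log K)\,c(F)$.*

*Proof.* Each round reduces $q$ to at most $23q/24$. The assertions on output walks hold because pieces have length at most $8K$, and links and connectors avoid $X$.

The pieces of a round have total length at most $9Kq$. They use each edge at most five times and avoid every $f_i$ with $i\le q/16$. Their cost is thus at most
$$5\sum_{q/16<i\le10Kq}c_{f_i}.\tag{2.1}$$
An index $i$ appears in (2.1) only when $i/(10K)\le q<16i$. This happens in $O(\log K)$ rounds. $\square$

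### 2.3. The list of cycles

For nodes $u,v$ at distance at most $L$ in $G$, fix a cheapest path $P_{uv}=P_{vu}$ among those of length at most $L$. The path $P_{uu}$ is empty. Consider the following closed walks, whenever they exist:

- (i) an edge $uv$ followed by $P_{vu}$;
- (ii) the walk $P_{uv}P_{vw}P_{wu}$, for $u,v,w\in V$;
- (iii) for distinct nodes $a,b$ of $P_{uv}$, the subpath of $P_{uv}$ from $a$ to $b$, followed by a fixed cheapest path from $b$ to $a$ that has length at most $L$ and uses no edge of $P_{uv}$.

These $O(n^4)$ walks can be computed by the Bellman–Ford algorithm. For each such walk $W$, decompose $[W]$ into cycles and put them in $\mathcal C$. To *buy* $W$ is to select these cycles, at cost at most $c(W)$.

*Proof of Theorem 1.* We follow the decomposition procedure and buy walks as it runs. Call a walk $W$ from $u$ to $v$ of length at most $L$ *settled* if every edge of $X\cap([W]\,\triangle\,P_{uv})$ lies on a selected cycle. A settled walk stays settled when $X$ shrinks. Note that $c(P_{uv})\le c(W)$.

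First, a single edge $e$ is settled by buying a walk of type (i), at cost at most $2c_e$. We do this for all initial strands.

Second, a link or connector $W$ from $u$ to $v$ can be settled at cost at most $3c(W)$. Since $W$ avoids $X$, it suffices to cover $P_{uv}\setminus W$. Cut $W$ at its nodes on $P_{uv}$. Each resulting subpath is either an edge of $P_{uv}$ or is edge-disjoint from $P_{uv}$. Call the subpaths of the second kind *ears*.

For every $f\in P_{uv}\setminus W$, the path $W$ must pass from one component of $P_{uv}-f$ to the other, so some ear spans $f$. Take a minimal family of ears spanning all these edges. By minimality, each edge of $P_{uv}$ is spanned at most twice. For each chosen ear, buy the walk of type (iii) determined by its endnodes. This covers $P_{uv}\setminus W$ at cost at most $c(W)+2c(P_{uv})\le3c(W)$.

Third, let $W_1$ from $u$ to $v$ and $W_2$ from $v$ to $w$ be settled, and let $W_1W_2$ have length at most $L$. Then
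$$[W_1W_2]\triangle P_{uw}=([W_1]\triangle P_{uv})\;\triangle\;([W_2]\triangle P_{vw})\;\triangle\;[P_{uv}P_{vw}P_{wu}].$$
So one walk of type (ii), of cost at most $2c(W_1W_2)$, settles $W_1W_2$. By concatenating along a balanced binary tree, a walk $W$ of length at most $L$ made of $j$ settled pieces is settled at cost at most $2\lceil\log j\rceil c(W)$.

In each round, before $X$ is updated, we settle the links and connectors among the pieces, and then the merged strands and the output walks. By Lemma 3, the total cost is $O(\log K\log\log n)\,c(F)$. An output walk $W$ is closed and $P_{uu}$ is empty, so all edges of $X\cap[W]$ lie on selected cycles. Every edge of $F$ is covered in this way when it leaves $X$. $\square$

## 3. Approximation algorithms

We use Wolsey's theorem [20]. Let $\rho$ be an integer-valued nondecreasing submodular function with $\rho(\emptyset)=0$, on a ground set with nonnegative costs. The greedy algorithm repeatedly adds an element of least cost per unit increase of $\rho$. It reaches the maximum of $\rho$ at a cost within a factor $1+\ln\max_j\rho(\{j\})$ of optimal.

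### 3.1. Two-connected networks

**Theorem 2.** *2ECSBR has an $(\alpha,O(\log n))$-approximation with*
$$\alpha=O(\log K\cdot\log(K\log n)\cdot\log\log n).$$
*The 2-node connected version, and the survivable network version with all requirements at most 2, have an $(O(\log K\log n\log\log n),O(\log n))$-approximation.*

*Proof.* Every union of cycles of $\mathcal C$ is $3L$-bounded, and connectivity requirements are preserved when edges are added. By Theorem 1, some subfamily of $\mathcal C$ meets the requirements at total cost $O(\log K\log\log n)$ times the optimum. It remains to approximate the cheapest such subfamily.

For 2ECSBR, apply Wolsey's theorem with $\rho$ the rank of the union in the graphic matroid of $G$. A single cycle has rank less than $3L$.

For 2-node connectivity, let $\rho$ be the sum over $v\in V$ of the rank of the union after $v$ is deleted. The union is spanning and 2-node connected exactly when $\rho=n(n-2)$. The loss is $O(\log n)$.

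Finally, two nodes that are connected in a union of cycles are joined in it by two edge-disjoint paths. For requirements at most 2 we therefore have a node-weighted Steiner forest problem in the incidence graph of $V$ and $\mathcal C$, where each cycle is weighted by its cost. Klein and Ravi [14] approximate this problem within a factor logarithmic in the number of terminals. $\square$

### 3.2. General survivable networks

**Theorem 3.** *For every integer $t\ge1$, the survivable network version has an $(O(tK^2n^{1/t}),2t)$-approximation.*

*Proof.* Let $p_e$ be the least cost of a cycle through $e$ of length at most $2tK$, and ignore the edges that lie on no such cycle. Jain's algorithm [13] finds an edge set that meets the requirements and whose $p$-cost is at most twice the minimum. We return the union of the cycles defining $p_e$ for the edges of this set. It suffices to show that $p(F)=O(tK^2n^{1/t})\,c(F)$ for every $K$-bounded $F$.

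For $e\in F$, let $b_e$ be the least $\theta$ such that $e$ lies on a cycle of $F$ of length at most $2tK$ whose edges all cost at most $\theta$. Then $p_e\le2tKb_e$. Fix $\theta\ge0$ and put
$$Y=\{e\in F: c_e>\theta\},\qquad U=\{e\in F\setminus Y: b_e>\theta\}.$$
For each $e\in U$, take a cycle of $F$ of length at most $K$ through $e$. It meets $Y$. Let $Q_e$ be its maximal subpath that contains $e$ and avoids $Y$.

Say that distinct $e,f\in U$ conflict if $e\in Q_f$ or $f\in Q_e$. The conflict graph has average degree at most $2K-1$. Hence it has an independent set $U'$ of size at least $|U|/(2K)$.

Regard the paths $Q_e$, $e\in U'$, as the edges of a multigraph on the at most $\min(n,2|Y|)$ endnodes of $Y$. A cycle of length at most $2t$ in this multigraph would give a closed walk of length at most $2tK$ in $F\setminus Y$ that traverses some $e\in U'$ exactly once. This contradicts $b_e>\theta$. By (M2), $|U|\le8Kn^{1/t}|Y|$. Integrating over $\theta$ gives $\sum_{e\in F}b_e\le(1+8Kn^{1/t})\,c(F)$. $\square$

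For constant $K$, the choice $t=\lceil\log n/\log\log n\rceil$ gives an $(O(\log^2n),O(\log n/\log\log n))$-approximation.

### 3.3. Triangular rings

**Proposition 1.** *For $K=3$, 2ECSBR has an $(O(\log n),1)$-approximation.*

*Proof.* A *book* is a nonempty union of triangles with a common edge, its *spine*. Let $F$ be optimal, and let $T$ be a spanning tree of $F$ of maximum cost, with ties broken by a fixed order. Each $f\in T$ lies on a triangle of $F$ and is not its cheapest edge. Take the most expensive edge of this triangle as its spine. The other two edges cost at most $2c_f$ together. Grouping the triangles by spine covers $T$ by books of total cost at most $c(F)+2c(T)\le3c(F)$.

Apply Wolsey's theorem to the family of all books, with the graphic rank. A greedy step takes polynomial time. For each spine, test every single triangle. Then take the cheapest apex in each current component that contains no end of the spine, sort these apexes by cost, and test every prefix. $\square$

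## 4. Hardness of approximation

### 4.1. A general reduction

Let $\varphi$ be a Boolean formula of size $s$. We use three known reductions, in which $\gamma_0,c_0,\kappa$ are positive absolute constants.

**(H1)** (PCP theorem [2]) In polynomial time one can construct a CNF formula $\psi$ with three distinct variables per clause. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment violates at least a fraction $\gamma_0$ of the clauses.

**(H2)** (Set cover [5, 19]) In polynomial time one can construct a set system whose sets cover its universe, and an integer $k\ge1$. If $\varphi$ is satisfiable, there is a cover with at most $k$ sets. Otherwise every cover has at least $c_0k\log s$ sets.

**(H3)** (Label cover [2, 18]; see [6]) For every $\ell\ge1$, one can construct in time $s^{\kappa\ell}$ a $D$-regular bipartite graph on $N$ nodes, an alphabet $\Sigma$ with $|\Sigma|\le2^{\kappa\ell}$, and a map $\pi_{uw}:\Sigma\to\Sigma$ for each edge $uw$, with $u$ on the left. An assignment $\sigma$ satisfies $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. If $\varphi$ is satisfiable, some assignment satisfies all edges. Otherwise none satisfies more than a fraction $2^{-\ell}$ of them.

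The usual form of (H3) is biregular. It becomes regular when each node is replaced by as many copies as the opposite side has nodes.

We call a pair $(u,a)$ with $a\in\Sigma$ a *label*. The labels $(u,a)$ and $(w,\pi_{uw}(a))$ are *consistent* on $uw$. Suppose that $\varphi$ is unsatisfiable and that each node has a list of at most $z$ labels. Choosing at random from the lists shows that
$$\text{at most a fraction }z^22^{-\ell}\text{ of the edges have a consistent pair of listed labels.}\tag{4.1}$$

All our reductions end with the same step. Let $G_0=(V_0,E_0)$ be a graph with costs, let $U_0,U_1,\dots,U_q$ be a partition of $V_0$ into nonempty sets, and let $\Lambda\ge K$. A *chain* is a path of length $\Lambda$ in which every edge is completed to a triangle by a new node. For each $i$, add a node $z_i$ and join it to every node of $U_i$ by a separate chain of cost zero. The resulting graph $G$ has $n\le3\Lambda|V_0|$ nodes.

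**Lemma 4.**

1. *Let $F_0$ be a union of cycles of $G_0$ of length at most $K$, each meeting $U_0$. If $F_0$ meets $U_1,\dots,U_q$, then $G$ has a solution for the bound $K$ of cost $c(F_0)$.*
2. *If $F$ is a solution in $G$ for the bound $\Lambda$, then $F\cap E_0$ is a union of cycles of length at most $\Lambda$ and meets $U_1,\dots,U_q$.*

*Proof.* For 1, add all chains to $F_0$.

For 2, a cycle that has edges both in $E_0$ and in a chain traverses a whole chain, so it is longer than $\Lambda$. Moreover, only edges of $E_0$ leave the set formed by $U_i$, $z_i$ and their chains. $\square$

To decide $\varphi$ we run the assumed algorithm on $G$ within its time bound. We accept if it returns a solution for the bound $\Lambda$ that is cheaper than is possible in the unsatisfiable case.

### 4.2. The cost factor

**Theorem 4.** *Fix $0<\varepsilon<1$, and let $K$ be part of the input.*

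1. *Under (A), 2ECSBR has no $(O(\log^{2-\varepsilon}n),n^{1-\varepsilon})$-approximation.*
2. *It has no $(o(\log^2n/(\log\log n)^2),n^{1-\varepsilon})$-approximation, unless satisfiability can be decided in randomized time $2^{O(s^\delta)}$ for every $\delta>0$.*

One logarithm comes from (H2). The other comes from the next lemma.

**Lemma 5.** *For every integer $d\ge2$ one can construct in time $s^{O(d)}$ a loopless multigraph $Z$ with costs, and sample in the same time a random nonempty set $R$ of its edges, such that the following hold.*

1. *If $\varphi$ is satisfiable, some cycle of cost 1 meets every outcome of $R$.*
2. *Otherwise, every union $F$ of cycles satisfies $\Pr(F\cap R\ne\emptyset)\le\eta\,c(F)$, where $\eta=O((\log d)/d)$.*

*Proof.* Take $\psi$ from (H1). Let $\Omega$ be the set of triples $(B,x,b)$, where $B$ is a clause, $x$ is a variable of $B$ and $b\in\{0,1\}$. Give $\Omega$ the uniform measure.

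Let $I$ be the set of variables and clauses. The *values* of a variable are 0 and 1. The values of a clause are its seven satisfying assignments. For a variable $x$ or a clause $B$ with value $a$, put
$$A_{x,a}=\{(B,x,a): x\in B\},\qquad A_{B,a}=\{(B,x,1-a(x)): x\in B\}.$$
The measure $\mu_i$ of $A_{i,a}$ does not depend on $a$, and $\sum_{i\in I}\mu_i=1$.

Choose one value $a_i$ for each $i\in I$, and let $Y(\omega)$ count the sets $A_{i,a_i}$ that contain $\omega$. Then $Y\in\{0,1,2\}$ and $\mathbb EY=1$. A satisfying assignment gives $Y\equiv1$. If $\varphi$ is unsatisfiable, a fraction at least $\gamma_0$ of the clauses disagree with one of their variables. Hence every choice gives
$$\Pr(Y=2)\ge\gamma:=\gamma_0/6.\tag{4.2}$$

*The graph.* A *word* is a sequence $\nu=(i_1,a_1)\cdots(i_j,a_j)$ with $0\le j\le d$, where $a_l$ is a value of $i_l$. Its weight is $\mu(\nu)=\mu_{i_1}\cdots\mu_{i_j}$. We define a two-terminal network $Z(\nu)$ as follows.

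- If $|\nu|=d$, it is a single edge $e_\nu$ of cost $\mu(\nu)$.
- If $|\nu|<d$, it is the series composition of an edge $e_\nu$ of cost zero and of one network for each $i\in I$. The network for $i$ is the parallel composition of the $Z(\nu(i,a))$ over the values $a$ of $i$.

To obtain $Z$, join the two terminals of $Z(\emptyset)$ by an edge of cost zero.

A *strategy rooted at $\nu$* is a set of words built from $\nu$ as follows: for each of its words $\nu'$ of length less than $d$ and each $i\in I$, include exactly one child $\nu'(i,a)$. Its edges form a path between the terminals of $Z(\nu)$, of cost $\mu(\nu)$.

*The random set.* Choose independent uniform points $\omega_\nu\in\Omega$ for all words. The empty word is *alive*, and $\nu(i,a)$ is alive if $\nu$ is alive and $\omega_\nu\in A_{i,a}$. Thus $\nu$ is alive with probability $\mu(\nu)$. Choose $j$ uniformly in $\{1,\dots,d\}$, and let $R$ consist of the edges $e_\nu$ of the alive words of length $j$. The sets $A_{i,a}$ cover $\Omega$, so $R$ is nonempty.

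*Proof of 1.* Take the strategy rooted at the empty word that always follows a satisfying assignment. Since $Y\equiv1$, it has an alive word of every length. With the closing edge it gives the required cycle.

*Proof of 2.* Let $p_h$ be the largest probability that a strategy has an alive word $h$ levels below its root, given that the root is alive. Then $p_0=1$. Different subtrees use independent points, so (4.2) gives
$$p_{h+1}\le\max\mathbb E\big[1-(1-p_h)^Y\big]\le p_h-\gamma p_h^2,$$
where the maximum is over the choices of values. Hence $p_h\le1/(1+\gamma h)$. A strategy rooted at $\nu$ therefore meets $R$ with probability at most $\eta\mu(\nu)$, where
$$\eta=\frac1d\sum_{h=0}^d\frac1{1+\gamma h}=O\Big(\frac{\log d}d\Big).$$

Now let $F$ be a union of cycles, and let $S=\{\nu:e_\nu\in F\}$. The edge $e_\nu$ is a bridge of $Z(\nu)$, so a cycle through it contains a path between the terminals of $Z(\nu)$. Thus, for every $\nu\in S$ with $|\nu|<d$ and every $i\in I$, some child $\nu(i,a)$ is in $S$. Designate one such child.

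This partitions $S$ into strategies, rooted at the words that were not designated. The weights of their roots sum to $c(F)$. The union bound completes the proof. $\square$

*Proof of Theorem 4.* Let $2\le d\le s$. Pad $\varphi$ to size $s^d$ and apply (H2). We obtain a set system $\mathcal T$ on a universe $\mathcal U$. Its cover number is at most $k$ if $\varphi$ is satisfiable, and at least $c_0kd\log s$ otherwise.

Take a disjoint copy $Z_T$ of $Z$ for every $T\in\mathcal T$, and let $m_0$ be their total number of edges. For each $u\in\mathcal U$, sample $M=|\mathcal U|(m_0+2)$ independent *groups* of edges. A group of $u$ is the union of independent outcomes $R_T$ of $R$, one in each copy $Z_T$ with $u\in T$.

Subdivide every edge once, and once more for each group containing it, keeping its total cost. This gives a simple graph $G_0$. Let $U_1,\dots,U_q$ be the sets of subdivision nodes belonging to the individual groups, and let $U_0$ contain the other nodes.

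Apply the construction of Lemma 4 with $K=|V_0|$ and $\Lambda=\lceil(3K^2)^{1/\varepsilon}\rceil$. Then $n\le s^{O(d)}$ and $n^{1-\varepsilon}K\le\Lambda$.

If $\varphi$ is satisfiable, take the cycle of Lemma 5 in each copy belonging to a minimum cover. The optimum for the bound $K$ is thus at most $k$.

Suppose that $\varphi$ is unsatisfiable. Before sampling the groups, fix a union $F$ of cycles in the copies such that
$$\eta\,c(F)+1<c_0kd\log s.\tag{4.3}$$
Let $p_T=\Pr(F\cap R_T\neq\emptyset)$. By Lemma 5, $\sum_Tp_T\le\eta\,c(F)$.

We claim that some $u$ satisfies $\prod_{T\ni u}(1-p_T)>1/|\mathcal U|$. Otherwise, select each $T$ independently with probability $p_T$, and add one set for each uncovered element. This gives a cover of expected size at most $\eta\,c(F)+1$, contrary to (4.3).

The probability that $F$ meets all $M$ groups of this element $u$ is at most $e^{-m_0-2}$. There are at most $2^{m_0}$ sets $F$. So with probability at least $1-e^{-2}$, no set satisfying (4.3) meets all groups. By Lemma 4, every solution for the bound $\Lambda$ then costs at least
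$$(c_0kd\log s-1)/\eta=\Omega(d^2)\,k.$$

For 1, take $d=\lceil\log^bs\rceil$ with a constant $b>2/\varepsilon$. The reduction takes quasi-polynomial time. Since $\log n=O(\log^{b+1}s)$, we have $\log^{2-\varepsilon}n=o(d^2)$.

For 2, take $d=\lceil s^{\delta/2}\rceil$ with $0<\delta<1$. The reduction takes time $2^{O(s^\delta)}$. Since $\log n=O(d\log d)$, we have $\log^2n/(\log\log n)^2=O(d^2)$. $\square$

### 4.3. The ring length

**Theorem 5.** *There is an absolute constant $K_0$ such that, under (A), the following hold for every fixed $K\ge K_0$.*

1. *For every $b>0$ there is $\delta>0$ such that 2ECSBR has no $(\log^bn,\ \delta\log n/\log\log n)$-approximation.*
2. *For all constants $\beta\ge1$ and $0<\varepsilon<1$, it has no $(2^{\log^{1-\varepsilon}n},\beta)$-approximation.*

Let $h\ge2$ be an integer. Put $g=2^h$ and $\Lambda=\lceil\log s\rceil$, and take the instance of (H3) with $\ell=4h+11$. Let $\Delta=8g|\Sigma|$. Since $\Delta\le2^{O(h)}$, there is an absolute constant integer $r\ge5$ with
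$$2e^3\Delta(2/g)^{r-4}\le1.\tag{4.4}$$
Set $K_0=6r$ and $Q=sDN|\Sigma|(2\Delta r^2)^\Lambda$.

Give every label its own set of $Q$ *ports*. For each edge $uw$ of the label cover instance create $8gQ/D$ *groups*, making $4gQN$ groups in all. Each group of $uw$ contains one *ring* for every $a\in\Sigma$. This ring has the two labels $(u,a)$ and $(w,\pi_{uw}(a))$, and it receives a uniformly random $r$-set of ports of each of them. All these choices are independent. Every label belongs to at most $\Delta Q$ rings.

Let $J$ be the bipartite incidence graph of rings and ports.

**Lemma 6.** *With probability $1-O(1/s)$ the following hold.*

1. *Any set of $y$ ports of one label, with $1\le y\le2Q/g$, contains the $r$-sets of fewer than $y/2$ rings.*
2. *The graph $J$ has at most $QN$ cycles of length at most $2\Lambda$.*

*Proof.* Fix a label and a size $y$, and put $j=\lceil y/2\rceil$. By (4.4), assertion 1 fails for them with probability at most
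$$\binom Qy\binom{\Delta Q}j\Big(\frac yQ\Big)^{rj}\le\Big(2e^3\Delta\Big(\frac yQ\Big)^{r-3}\Big)^j\le\Big(\frac yQ\Big)^j\le\frac yQ\,2^{1-j}.$$
The sum over all sizes and labels is $O(N|\Sigma|/Q)$.

A ring contains two given ports with probability at most $(r/Q)^2$. So the expected number of cycles of $J$ through exactly $j$ rings is at most
$$N|\Sigma|Q\,(\Delta Q)^j(2Q)^{j-1}(r/Q)^{2j}=\tfrac12N|\Sigma|(2\Delta r^2)^j.$$
Sum over $j\le\Lambda$ and apply Markov's inequality. $\square$

Assume that both assertions hold. While $J$ has a cycle of length at most $2\Lambda$, delete the group of one of its rings. At most $QN$ groups are deleted.

We now define $G_0$. Each port $p$ becomes an edge $p^-p^+$ of cost 1. For each remaining ring, with ports $p_1,\dots,p_{2r}$ in some cyclic order, join $p_j^+$ to $p_{j+1}^-$ by a new path of length two and cost zero, for every $j$. The ring thus becomes a cycle of length $K_0$.

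Let $U_i$ consist of the middle nodes of these paths in the $i$-th remaining group, and let $U_0$ consist of the nodes $p^\pm$.

A cycle of length $\Lambda$ can pass through a ring without using all its ports. To control this, define the *closure* $\bar S$ of a set $S$ of ports by repeating the following step: whenever an $r$-set of a ring has exactly one port missing from the current set, add that port.

**Lemma 7.** *Let $\Gamma$ be a cycle of $G_0$ of length at most $\Lambda$, and let $S$ contain all ports whose edges lie on $\Gamma$. Then every ring with a middle node on $\Gamma$ has all its ports in $\bar S$.*

*Proof.* Map $p^\pm$ to $p$, and map each middle node to its ring. The edges of cost zero of $\Gamma$ then form a closed walk in $J$. Since $J$ has no short cycle, this walk traces a tree $T$, and it uses every edge of $T$ at least twice.

An edge of $J$ at a port $p$ has exactly two preimages, one at $p^+$ and one at $p^-$. So both preimages of every edge of $T$ lie on $\Gamma$. Middle nodes have degree two, and it follows that each ring of $T$ is adjacent in $T$ to all its ports.

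If $p$ is a leaf of $T$, then $\Gamma$ has only one edge of cost zero at $p^+$. It must therefore use $p^-p^+$, and $p\in S$.

Root $T$ at a ring. A port that is not a leaf has a child ring, all of whose other ports are children of that ring. By induction from the leaves, every port of $T$ belongs to $\bar S$. $\square$

*Proof of Theorem 5.* Apply the construction of Lemma 4, with $s$ large enough that $\Lambda\ge K$.

If $\varphi$ is satisfiable, choose in each group the ring prescribed by a satisfying assignment. These rings use the ports of only one label per node. The optimum for the bound $K$ is thus at most $QN$.

Suppose that $\varphi$ is unsatisfiable and that some solution for the bound $\Lambda$ costs at most $gQN$. Let $S$ be its set of ports, so that $|S|\le gQN$. Call a ring *full* if all its ports are in $\bar S$. By Lemmas 4 and 7, every remaining group contains a full ring.

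Call a label *light* if $S$ contains at most $Q/g$ of its ports, and *heavy* otherwise. Consider a light label with $x$ ports in $S$. If $x=0$, the closure adds none of its ports.

If $x\ge1$, the closure adds fewer than $x$ of its ports. Indeed, each addition completes a new $r$-set. After $x$ additions we would have $2x$ ports containing $x$ such sets, contrary to Lemma 6. By that lemma again, the label belongs to fewer than $x$ full rings. Summing over the light labels, we obtain that
$$\text{at most }gQN\text{ full rings have a light label.}\tag{4.5}$$

There are at most $g^2N$ heavy labels. So at most $N/16$ nodes have more than $16g^2$ heavy labels, and these nodes meet at most one eighth of the label cover edges. By (4.1), at most a further fraction $(16g^2)^22^{-\ell}=1/8$ of the edges have a consistent pair of heavy labels.

The other edges have at least $3gQN$ groups, of which at least $3gQN-QN>gQN$ remain. Each of these contains a full ring with a light label. This contradicts (4.5).

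We have a gap of $g=2^h$ on instances with $s\le n\le s^{O(h)}$.

For 1, take $h=\lceil(b+1)\log\log s\rceil$. Then $g>\log^bn$ for large $s$. Also $\log n/\log\log n\le C_b\Lambda$ for a constant $C_b$, so $\delta=1/(C_bK)$ suffices.

For 2, take $h=\lceil\log^bs\rceil$ with a constant $b>1/\varepsilon$. Then $g>2^{\log^{1-\varepsilon}n}$ and $\Lambda\ge\beta K$ for large $s$. Both reductions take quasi-polynomial time. $\square$

Theorems 2, 4 and 5 together give the classification announced in the introduction.

**Corollary 1.** *Assume (A), let $a,b\ge0$, and let $K$ be part of the input. An $(O(\log^an),O(\log^bn))$-approximation for 2ECSBR exists if $a>2$ and $b\ge1$. None exists if $a<2$ or $b<1$.*

### 4.4. Keeping the exact bound

When rings may not be lengthened at all, a direct reduction in the style of Kortsarz [15] applies to small $K$ as well.

**Proposition 2.** *For $K=3$, 2ECSBR has no $(o(\log n),1)$-approximation unless P $=$ NP. Under (A), for fixed $K\ge4$ and $0<\varepsilon<1$, it has no $(2^{\log^{1-\varepsilon}n},1)$-approximation.*

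*Proof.* We use Lemma 4 with $\Lambda=K$. In both cases $U_0$ consists of the nodes not assigned to another part.

For $K=3$, start from (H2). Represent each set by an edge of cost 1. For each element of the set, join a new node to both ends of this edge at cost zero. The new nodes of each element form one part $U_i$. The optimum equals the cover number.

For $K\ge4$, start from (H3) with $\ell=2h+7$, and put $g=2^h$. Create a node for each label and join it to a common hub at cost 1. Join each consistent pair of labels by a path of length $K-2$ and cost zero. The inner nodes of the paths of each edge $uw$ form one part $U_i$.

A cycle of length at most $K$ consists of one such path and two hub edges. So the optimum is the least number of labels that include a consistent pair for every edge. This number is at most $N$ if $\varphi$ is satisfiable.

Otherwise it exceeds $gN$. Indeed, given $gN$ labels, the nodes with more than $8g$ of them meet at most a quarter of the edges. By (4.1), at most a further half of the edges have a consistent pair. Taking $h=\lceil\log^bs\rceil$ with $b>1/\varepsilon$ completes the proof. $\square$

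## 5. Concluding remarks

Under (A), we have determined both logarithmic exponents in the bicriteria approximation of 2ECSBR with arbitrary costs. They are 2 for the cost and 1 for the ring length, and one algorithm attains them together, up to a factor $\log\log n$ in the cost. The case $a=2$, $b\ge1$ of Corollary 1 remains open. Under the stronger assumption of Theorem 4(2), our cost bounds differ by a factor $(\log\log n)^3$.

For the survivable network version proposed in [9], Theorems 3 and 5 show under (A) that, for every constant $K\ge K_0$, a lengthening of order $\log n/\log\log n$ is necessary and sufficient for a polylogarithmic cost factor. We do not know whether $K_0$ can be lowered to 4. Nor do we know whether the polynomial dependence on $K$ in Theorem 3 can be avoided when the requirements are bounded but exceed 2.

Our lower bounds concern edge connectivity and use costs that are far from metric. They do not apply to Euclidean instances such as those solved in [9].

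## References

1. N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 18:53–57, 2002.
2. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.
3. C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. arXiv:2404.16725, 2024.
4. M. Dinitz, G. Kortsarz, and R. Raz. Label cover instances with large girth and the hardness of approximating basic $k$-spanner. *ACM Transactions on Algorithms*, 12(2), 2016.
5. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, pages 624–633, 2014.
6. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.
7. B. Fortz and M. Labbé. Two-connected networks with rings of bounded cardinality. *Computational Optimization and Applications*, 27:123–148, 2004.
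8. B. Fortz, M. Labbé, and F. Maffioli. Solving the two-connected network with bounded meshes problem. *Operations Research*, 48:866–877, 2000.
9. B. Fortz, A.R. Mahjoub, S.T. McCormick, and P. Pesneau. Two-edge connected subgraphs with bounded rings: Polyhedral results and Branch-and-Cut. *Mathematical Programming*, 105:85–111, 2006.
10. B. Haeupler, D.E. Hershkowitz, and G. Zuzic. Tree embeddings for hop-constrained network design. In *Proceedings of STOC*, 2021.
11. E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM Journal on Computing*, 36:1494–1511, 2007.
12. E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proceedings of STOC*, pages 585–594, 2003.
13. K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.
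14. P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *Journal of Algorithms*, 19:104–115, 1995.
15. G. Kortsarz. On the hardness of approximating spanners. *Algorithmica*, 30:432–450, 2001.
16. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41:960–981, 1994.
17. M. Parter and E. Yogev. Low congestion cycle covers and their applications. In *Proceedings of SODA*, 2019. arXiv:1812.04492.
18. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.
19. R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *Proceedings of STOC*, pages 475–484, 1997.
20. L.A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2:385–393, 1982.
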